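# Weak Interventions in Causal Markov Decision Processes: The Minimax Regret of Learning to Nudge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal Markov decision processes (C-MDPs) with weak interventions, which change the probability of each value of the observed key variables by a factor of at most $1+\epsilon$. In bandits, such weakness is known to shrink the regret by a factor of $\epsilon$. We show that MDPs behave differently, because the unknown dynamics can add up many small nudges into a large one. With $S$ states, horizon $H$ and sufficiently many episodes $K$, the minimax regret is

$$\tilde\Theta\Big(\epsilon H\sqrt{SK\min\{S,\sqrt H,1/\epsilon\}}\Big).$$

The rate does not depend on the number of values of the key variables, and it depends only logarithmically on the number of interventions. Observing the key variables is essential: without them, the regret is $\Omega(H\sqrt{SK})$ for every $\epsilon$. The upper bound rests on a new reward-shaping lemma that limits how much a Markov chain can amplify a weak controller.

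## 1 Introduction

In the causal MDPs of Lu, Meisami and Tewari (2021), an intervention acts on the next state only through a few observed *key variables*. The learner knows how interventions affect these variables, and must learn how the variables affect the state. Lu et al. prove a regret bound of $\tilde O(HS\sqrt{ZT})$, where $T=KH$ and $Z$ is the number of values the key variables can take. This replaces the number of interventions $A$ by $Z$.

The bound ignores how far an intervention can move the key variables. In the applications that motivate the model, it may move them very little. A different marketing email might raise the chance of engagement by a few percent. We therefore ask: **how does the minimax regret depend on the strength of the interventions?**

Suppose that changing the intervention changes each probability by a factor of at most $1+\epsilon$. Then every observation is informative about every intervention. In a bandit this reduces the regret to $O(\epsilon\sqrt{K\log A})$ (Eldowa et al., 2024). Treating each state as a bandit suggests the rate $\epsilon H\sqrt{SK}$ for C-MDPs.

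That guess is wrong. If $\ell$ states form a path, small nudges along the path bias the exit point by about $\epsilon\ell$. Crossing the path takes about $\ell^2$ steps, and the bias saturates at $\ell=1/\epsilon$. The largest useful gain is thus

$$\ell:=\min\{S,\sqrt H,1/\epsilon\}.$$

We prove that, up to logarithms, no dynamics make learning harder than a collection of such paths does. This gives three regimes.

| Smallest of $S,\sqrt H,1/\epsilon$ | Minimax regret, up to logarithms |
|---|---|
| $S$ | $\epsilon HS\sqrt K$ |
| $\sqrt H$ | $\epsilon H^{5/4}\sqrt{SK}$ |
| $1/\epsilon$ | $H\sqrt{\epsilon SK}$ |

Our contributions are the following.

1. We give an algorithm with regret $\tilde O(\epsilon H\sqrt{S\ell K}+H^5S^3)$ (Theorem 1). Even for $A=Z=2$, its leading term improves on the optimal non-causal rate $H\sqrt{SK}$ by the factor $\epsilon\sqrt\ell\le\sqrt\epsilon$.
2. We prove a matching lower bound (Theorem 2). In the first regime the squared regret is quadratic in $S$, although all states share one intervention kernel. Hence no sum of per-state complexities describes the regret.
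3. We show that the whole improvement disappears when the key variables are not observed (Theorem 3).

## 2 Related Work

C-MDPs extend causal bandits (Lattimore et al., 2016). The one-step problem with a known kernel is also called *mediator feedback* (Metelli et al., 2021). The closest result to ours is by Eldowa et al. (2024). They bound the bandit regret over $N$ policies by $O(\sqrt{\mathcal C K\log N}+\log N)$, where the $\chi^2$-capacity $\mathcal C$ is at most $\epsilon^2$ for weak interventions. Treating whole trajectories as outcomes gives $\mathcal C\le(1+\epsilon^2)^H-1$ and $\log N=SH\log A$. This would yield $\tilde O(\epsilon H^2\sqrt{SK})$ when $\epsilon^2H\le1$, and an exponential dependence on $\epsilon^2H$ otherwise. In statistics, the incremental interventions of Kennedy (2019) similarly rescale odds.

For tabular MDPs, the optimal rate at large $K$ is $H\sqrt{SAK}$ (Azar et al., 2017). Narang et al. (2024) obtain instance-dependent gains by estimating differences between policies. We also control differences, but Theorem 3 shows that methods which ignore the key variables cannot attain our rate. Our algorithm follows the scheme of crude exploration, optimal design and elimination of Zhang et al. (2022). Lemma 2 builds on the total-variance argument of Zhang et al. (2021), and on the use of slowly varying value functions by Zhang et al. (2024).

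Weak control of a *known* chain is studied by Azar et al. (1996) and Zuckerman (2026). O'Cinneide (1993) shows that small relative perturbations of size $\epsilon$ change stationary probabilities by a relative amount $O(S\epsilon)$; see also Thiede et al. (2015). That bound gives no useful control here once $S\epsilon\gg1$, and it does not cover time-dependent policies. The use of a path as an amplifier goes back to Hellman and Cover (1970). Lemma 4 combines potential-based shaping (Ng et al., 1999) with walks stopped at a random set of states, a device used in graph sparsification (Durfee et al., 2019).

## 3 Preliminaries

**Causal MDP.** The sets $\mathcal S,\mathcal A,\mathcal Z$ have sizes $S,A,Z$. Each episode starts at $s_1\sim\rho$ and lasts $H$ steps. At state $s$, the learner picks $a$ and receives $R(s,a)\in[0,1]$. It then observes $z\sim W(\cdot|s,a)$ and the next state $y\sim\mathbb P(\cdot|s,z)$. The learner knows $W$, $R$ and $\rho$, but not $\mathbb P$. Write

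$$P_a(y|s)=\sum_zW(z|s,a)\,\mathbb P(y|s,z),\qquad P_af(s)=\sum_yP_a(y|s)f(y).$$

This is the model of Lu et al., except that the initial state is random rather than adversarial and $R$ may be any known function.

**Definition 1 (Weak interventions).** For $\epsilon\in(0,1]$, a C-MDP is *$\epsilon$-weak* if $W(z|s,a)\le(1+\epsilon)W(z|s,a')$ for all $s,z,a,a'$.

Fix a reference action, denoted by $0$. Weakness implies $|P_a-P_0|\le\epsilon P_0$ and $P_0\le2P_a$ entrywise.

**Regret.** For a policy $\pi$, let $d_h^\pi(s)=\Pr^\pi(s_h=s)$ and $d^\pi=\sum_{h\le H}d_h^\pi$. These extend linearly to mixtures of policies. Let $J(\pi)=\frac1H\mathbb E^\pi\sum_hR(s_h,a_h)$, and let $\pi^*$ be an optimal policy. If $\pi_k$ is played in episode $k$, the regret is

$$R_K=H\sum_{k=1}^K\big(J(\pi^*)-J(\pi_k)\big).$$

For a confidence level $\delta\in(0,1]$, put $L=6\log(2SAHK/\delta)$.

## 4 Causal Policy Elimination

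Weakness lets us turn data from any action into data from the reference action. After observing $(s,a,z,y)$, we *keep* the pair $(z,y)$ at $s$ with probability $W(z|s,0)/(2W(z|s,a))\le1$. The *model built from* kept pairs $(z_i,y_i)_{i\le m}$ at $s$ is

$$\hat P_a(y|s)=\frac{\sum_iw_i\mathbb 1\{y_i=y\}}{\sum_iw_i},\qquad w_i=\frac{W(z_i|s,a)}{W(z_i|s,0)}.$$

If $m=0$, the model is a self-loop at $s$.

Set $N_0=c_0HSL$ and $N_1=c_1H^2S^2L^2$. The absolute constants $c_0,c_1,c_2$ are chosen sufficiently large, in this order.

**Algorithm 1 (C-PE).** Let $\Pi_1$ contain all deterministic Markov policies. For $j=1,2,\dots$, until $K$ episodes have been played:

1. Set $\Delta_j=2^{1-j}$ and $n_j=\big\lceil c_2\big(\epsilon^2S\ell L^7/\Delta_j^2+H^4S^3L^3/\Delta_j\big)\big\rceil$.
2. Let $\hat P=\text{Explore}(\Pi_j,n_j)$, and let $\hat J$ be the value under $\hat P$.
3. Set $\Pi_{j+1}=\{\pi\in\Pi_j:\hat J(\pi)\ge\max_{\Pi_j}\hat J-\Delta_j/4\}$.

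**Algorithm 2 (Explore$(\Pi,n)$).**

1. *First pass.* For $k=1,\dots,n$, build a model $\bar P^k$ from the pairs kept so far in this pass. Let $m_k(s)$ be their number at $s$, and set
$$\beta_k(s)=\min\{1,N_0/m_k(s)\},\qquad b_k=\min\Big\{1,\sum_h\beta_k(s_h)\Big\}.$$
Play the policy in $\Pi$ that maximizes the expectation of $b_k$ under $\bar P^k$.
2. *Design.* Let $\bar d$ denote occupancies under $\bar P^{n+1}$, and let $\bar D_h^\mu=n\sum_{t\le h}\bar d_t^\mu$. Choose a distribution $\mu$ on $\Pi$ that minimizes
$$\max_{\pi\in\Pi}\sum_{s,h}\frac{\bar d_h^\pi(s)}{\bar D_h^\mu(s)+N_1}.$$
Set the quota $m(s)=\lfloor\bar D_H^\mu(s)/50\rfloor$ if $\bar D_H^\mu(s)\ge2HN_1$, and $m(s)=0$ otherwise.
3. *Second pass.* Play $n$ policies drawn independently from $\mu$. Return the model built from the first $m(s)$ pairs kept at each $s$ in this pass, or from all of them if there are fewer.

**Theorem 1.** *There is an absolute constant $C$ such that, in every $\epsilon$-weak C-MDP, with probability at least $1-\delta$, C-PE satisfies*

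$$R_K\le C\epsilon H\sqrt{S\ell K}\,L^{7/2}+CH^5S^3L^4.$$

The estimates $\hat J(\pi)$ are not unusually accurate. The gain arises because their errors are nearly the same for all surviving policies, and elimination ignores a common shift.

To show this, we view the estimation error as a random reward and reshape it. The potential is the error accumulated by the reference chain before it hits a random set containing about an $\epsilon$ fraction of the states. After reshaping, the reward at each state is about $\epsilon$ times the error along one excursion from that state. Each error is counted in only about $\min\{S,1/\epsilon\}$ excursions, which produces the amplification factor. The threshold $\sqrt H$ then follows by rescaling $\epsilon$.

## 5 Lower Bounds

**Theorem 2.** *Let $S\ge5$, $H\ge4$, $A,Z\ge2$, $K\ge S$ and $\epsilon\in(0,1]$. For every learner there is an $\epsilon$-weak C-MDP with*

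$$\mathbb ER_K\ge c\,\epsilon H\sqrt{S\ell K},$$

*where $c>0$ is an absolute constant.*

Take $\delta=1/K$ in Theorem 1. The two theorems then determine the minimax expected regret up to logarithmic factors, once $K$ exceeds a fixed polynomial in $S$, $H$, $1/\epsilon$ and $\log A$.

**Theorem 3.** *Let $S\ge3$, $H,A,Z\ge2$ and $K\ge S/\epsilon^2$. For every learner that knows $W$ but does not observe $z$, there is an $\epsilon$-weak C-MDP with $\mathbb ER_K\ge cH\sqrt{SK}$.*

## 6 Discussion

Causal knowledge can help even when it does not reduce the number of actions. For weak interventions, the benefit is determined by how much the dynamics can amplify a nudge.

Three questions remain. C-PE enumerates policies, and we have not given a polynomial-time version. We have not optimized the additive term, so the rate for small $K$ is open. Finally, the upper bound uses a fixed initial distribution, and we do not know whether adversarial initial states change the rate.

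## A Proof for Theorem 1

Throughout, $C$ is an absolute constant that may change from line to line, and all value functions are divided by $H$. We apply concentration inequalities to the data at most $11S^2AHK^2$ times, each with failure probability at most $2e^{-L}$. They therefore all hold with probability at least $1-\delta$, and we work on that event.

### A.1 Main Proof

Fix a completed phase and drop the index $j$. Then $n\le K$. Assume inductively that $\pi^*\in\Pi$ and that $J(\pi^*)-J(\pi)\le\Delta$ for all $\pi\in\Pi$.

**Sampling.** Whatever the past and the action, a visit to $s$ is kept with probability $1/2$, and a kept pair has law $W(z|s,0)\mathbb P(y|s,z)$. We may thus draw the kept pairs from independent i.i.d. sequences, one for each state and pass.

The weights satisfy $w_i\in[1/2,2]$ and $|w_i-1|\le\epsilon$. Writing $\bar w$ for their average,

$$(\hat P_a-P_a)f(s)=\frac{\xi}{\bar w},\qquad \xi=\frac1m\sum_{i\le m}w_i\big(f(y_i)-P_af(s)\big).\tag{1}$$

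The summands are centered. Apply Bernstein's inequality with $f$ an indicator. In both passes and for all $m\le KH$,

$$|\hat P_a(y|s)-P_a(y|s)|\le C\Big(\sqrt{P_a(y|s)L/m}+L/m\Big).\tag{2}$$

Define the true cumulative counts and the associated uncertainty by

$$D_h(s)=n\sum_{t\le h}d_t^\mu(s),\qquad \gamma_h(s)=\frac1{D_h(s)+N_1},\qquad \Gamma(\pi)=\mathbb E^\pi\sum_h\gamma_h(s_h).$$

**Lemma 1 (Coverage).**

- *(a) $\Gamma(\pi)\le12SL/n$ for every $\pi\in\Pi$.*
- *(b) If $m(s)>0$, then $m(s)\ge(D_H(s)+HN_1)/400$. If $m(s)=0$, then $\gamma_h(s)\ge1/(8HN_1)$ for all $h$.*
- *(c) All quotas are met.*

Parts (a) and (b) depend only on the first pass, on which we now condition. The quotas are then fixed, and the pairs used to build $\hat P$ are independent.

**Two norms.** For a bounded sequence $c=(c_t)_{t\ge0}$, let $\tilde c(\lambda)=\sum_tc_te^{-\lambda t}$. Integrating along $\lambda=1/H+i\omega$ for $|\omega|\le\pi$, define

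$$\|c\|_-^2=\int|\tilde c|^2\,|\lambda|^{-1}d\omega,\qquad\|c\|_+^2=\int|\tilde c|^2\,|\lambda|\,d\omega.$$

Let $*$ denote convolution. Since $(c*\zeta)_t=\frac1{2\pi}\int e^{\lambda t}\tilde c\,\tilde\zeta\,d\omega$, Cauchy–Schwarz gives

$$|(c*\zeta)_t|\le\|c\|_-\|\zeta\|_+\qquad(0\le t\le H).\tag{3}$$

Also $\|f*c\|_-\le\|f\|_1\|c\|_-$. Because $\int|\lambda|^{-1}d\omega\le CL$ and $|1-e^{-\lambda}|\ge|\lambda|/C$, we have

$$\|(1,0,0,\dots)\|_-\le C\sqrt L,\qquad\|(1,1,1,\dots)\|_+\le C\sqrt L.\tag{4}$$

Let $v_t$ be the optimal value with $t$ steps remaining, and set $v_t=v_H$ for $t>H$. Write $v(y)=(v_t(y))_{t\ge0}$, and define

$$\sigma^2(x)=\sum_yP_0(y|x)\,\|v(y)-P_0v(x)\|_+^2,\qquad\Sigma(\pi)=\mathbb E^\pi\sum_h\sigma^2(s_h).$$

**Lemma 2 (Total variance).** *For every state $y$ and policy $\pi$, we have $\|v(y)\|_+\le C$ and $\Sigma(\pi)\le CL$.*

Using the second-pass pairs at $x$, define

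$$\zeta_t(x)=\frac1{m(x)}\sum_{i\le m(x)}\big(v_t(y_i)-P_0v_t(x)\big),\qquad\Phi(\pi)=\mathbb E^\pi\sum_h\zeta_{H-h}(s_h),$$

with $\zeta(x)=0$ if $m(x)=0$.

**Lemma 3 (Common error).** *There is a number $\Phi_0$ such that every $\pi\in\Pi$ satisfies*

$$|\Phi(\pi)-\Phi_0|\le C\epsilon\sqrt{S\ell L^7/n}+CSL^3/n.$$

Fix $\pi\in\Pi$. The simulation identity reads

$$\hat J(\pi)-J(\pi)=\mathbb E^\pi\sum_h(\hat P_{a_h}-P_{a_h})\hat V^\pi_{h+1}(s_h).$$

We split $\hat V_{h+1}^\pi=v_{H-h}+f_{h+1}$ and treat the two parts in turn.

**The part from $v$.** Suppose $m=m(s)>0$, and take $f=v_{H-h}$ in (1). Hoeffding's inequality for $\xi$ and $\bar w$ gives $|\xi/\bar w-\xi|\le CL/m$. Moreover, $\xi-\zeta_{H-h}(s)$ is the average of the centered variables

$$(w_i-1)\big(f(y_i)-P_0f(s)\big)-w_i(P_a-P_0)f(s).$$

They are bounded by $3$. Their standard deviation is at most $3\epsilon$ times that of $f$ under $P_0(\cdot|s)$. The latter is at most $C\sqrt L\sigma(s)$ by (3) and (4).

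Bernstein's inequality and Lemma 1(b) now give

$$|(\hat P_a-P_a)v_{H-h}(s)-\zeta_{H-h}(s)|\le C\epsilon L\sigma(s)\sqrt{\gamma_h(s)}+CHN_1\gamma_h(s).$$

By Lemma 1(b), this also holds when $m(s)=0$. So the contribution of $v$ differs from $\Phi(\pi)$ by at most $C\epsilon L\sqrt{\Gamma(\pi)\Sigma(\pi)}+CHN_1\Gamma(\pi)$.

**The part from $f_{h+1}$.** Let $\iota(s)=\min\{1,SL/m(s)\}$ and $\eta=\mathbb E^\pi\sum_h\iota(s_h)$. Lemma 1(b) gives $\eta\le CHN_1\Gamma(\pi)$. By (2), every $f$ with $|f|\le1$ satisfies

$$|(\hat P_a-P_a)f|\le C\big(\sqrt{\iota\,P_af^2}+\iota\big).\tag{5}$$

The simulation identity and (5) imply

$$|\hat V_h^\pi-V_h^\pi|(s)\le C\,\mathbb E^\pi\Big[\sum_{t\ge h}\sqrt{\iota(s_t)}\ \Big|\ s_h=s\Big].$$

Also $0\le V_h^*-V_h^\pi\le1$ and $\mathbb E^\pi(V_h^*-V_h^\pi)(s_h)\le\Delta$. Hence $\mathbb E^\pi f_h(s_h)^2\le CH\eta+2\Delta$. By (5) and Cauchy–Schwarz, this part contributes at most

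$$C\sqrt{\eta H(H\eta+\Delta)}+C\eta\le\Delta/16+CH\eta.$$

**Conclusion.** Combining the two parts with Lemmas 1–3, for $c_2$ large enough,

$$|\hat J(\pi)-J(\pi)-\Phi_0|\le\frac\Delta{16}+C\epsilon\sqrt{\frac{S\ell L^7}n}+\frac{CH^4S^3L^3}n\le\frac\Delta8.$$

Thus $\pi^*$ survives, and every survivor is $\Delta/2$-optimal. This completes the induction.

Since $n_j\ge2^{j-1}$, at most $L$ phases begin. Phase $j$, complete or not, has regret at most $H\min\{K,2n_j\}\Delta_j$. Therefore

$$R_K\le H\sum_j\min\big\{K\Delta_j,\ C\epsilon^2S\ell L^7/\Delta_j\big\}+CH^5S^3L^4.$$

Summing the two geometric series proves the theorem. ∎

### A.2 Proof for Lemma 1

For adapted variables $\chi_t\in[0,1]$, the process $\exp\sum_t(\frac12\mathbb E[\chi_t|\text{past}]-\chi_t)$ is a supermartingale. So, with probability at least $1-e^{-L}$,

$$\sum_t\mathbb E[\chi_t|\text{past}]\le2\sum_t\chi_t+2L.\tag{6}$$

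**Comparing models.** Fix $k$, and let $P',P''$ be $P$ and $\bar P^k$ in either order. By (2), $|\bar P^k-P|\le P/(2H)+CHL/m_k$ entrywise. For $c_0$ large, every $f$ with values in $[0,1]$ therefore satisfies

$$P'_af\le(1+1/H)P''_af+\beta_k.$$

Fix a policy and a function $\varphi\in[0,1]$ of the state trajectory. Let $\varphi_h$ be its expectation under $P'$ given $s_1,\dots,s_h$. Let $\tau$ be the first $h$ with $\sum_{t\le h}\beta_k(s_t)\ge1$, or $H+1$ if there is none. Iterating the last inequality up to time $\tau$ gives

$$\mathbb E'\varphi\le e\,\mathbb E''\Big[\varphi_\tau+\sum_{t<\tau}\beta_k(s_t)\Big]\le3\,\mathbb E''\varphi+6\,\mathbb E''b_k.\tag{7}$$

Here we used $\varphi_\tau\le\varphi+b_k$ and $\sum_{t<\tau}\beta_k(s_t)\le b_k$. In particular, $\mathbb E'b_k\le9\,\mathbb E''b_k$.

**The first pass.** Let $\pi_k$ be the policy played in episode $k$. For $\pi\in\Pi$, the choice of $\pi_k$ and (7) give

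$$\mathbb E^\pi b_{n+1}\le\mathbb E^\pi b_k\le81\,\mathbb E^{\pi_k}b_k.$$

Apply (6) once to episodes and once to the decisions to keep a pair. This yields

$$\sum_k\mathbb E^{\pi_k}b_k\le C\sum_{\text{kept visits}}\beta_k(s_{k,h})+CL.$$

When the $i$-th pair at $s$ is kept, $m_k(s)\ge i-H$. So the last sum is at most $S(H+N_0L)$, and $\mathbb E^\pi b_{n+1}\le CSN_0L/n$.

Now use (7) with $\varphi=\frac1H\sum_hf_h(s_h)$, where $f_h\in[0,1]$. For $c_1$ large, every mixture over $\Pi$ satisfies

$$\mathbb E'\sum_hf_h(s_h)\le3\,\mathbb E''\sum_hf_h(s_h)+N_1/n,\tag{8}$$

where $P',P''$ are $P$ and $\bar P^{n+1}$ in either order. Writing $\bar D=\bar D^\mu$, we obtain

$$\bar D_h\le3D_h+N_1,\qquad D_h\le3\bar D_h+N_1.\tag{9}$$

**The design.** The design objective is convex in $\mu$ and linear in a mixture $\nu$ of comparators. By the minimax theorem, its value is at most

$$\max_\nu\sum_{s,h}\frac{\bar d_h^\nu(s)}{\bar D_h^\nu(s)+N_1}\le\frac Sn\log\Big(1+\frac{nH}{N_1}\Big)\le\frac{SL}n.$$

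Let $\bar\gamma_h=1/(\bar D_h+N_1)$. Applying (8) to $f_h=N_1\bar\gamma_h$ gives $\mathbb E^\pi\sum_h\bar\gamma_h(s_h)\le4SL/n$. By (9), $\gamma_h\le3\bar\gamma_h$. This proves (a).

If $m(s)>0$, then $m(s)\ge\bar D_H(s)/100$ and $D_H(s)+HN_1\le4\bar D_H(s)$. Otherwise $D_H(s)\le7HN_1$. This proves (b).

For (c), apply (6) to the number of pairs kept at $s$ in each episode, divided by $H$. The second pass keeps at least $D_H(s)/4-HL$ pairs. If $m(s)>0$, then (9) shows that this is at least $\bar D_H(s)/24-HL\ge m(s)$. ∎

### A.3 Proof for Lemma 2

On the line of integration,

$$|\lambda|\le C\sum_{k=1}^Hk^{-2}|1-e^{-\lambda k}|^2.$$

To see this, use the terms $k\le1/|\lambda|$ when $|\lambda|\le1$, and the term $k=1$ otherwise. Parseval's identity then gives, for any bounded sequence $\zeta$ extended by zero to negative indices,

$$\|\zeta\|_+^2\le C\sum_{k=1}^Hk^{-2}\sum_{t\ge0}(\zeta_t-\zeta_{t-k})^2.\tag{10}$$

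The Bellman operator is monotone and commutes with adding constants. Hence $0\le v_{t+1}-v_t\le1/H$ and $P_av_t\le v_t+1/H$. For each $k$, at most $2H$ of the functions $v_t-v_{t-k}$ are nonzero, and each takes values in $[0,k/H]$. Thus (10) gives $\|v(y)\|_+\le C$.

Each term $(v_t-P_{a_h}v_t)(s_h)$ is at least $-1/H$. Their expected sum over $h$ telescopes to at most $1$. Consequently,

$$\mathbb E^\pi\sum_h|v_t-P_{a_h}v_t|(s_h)\le3.$$

For $f=v_t-v_{t-k}$ and $\kappa=k/H$, it follows that

$$\mathbb E^\pi\sum_h\mathrm{Var}_{P_{a_h}(\cdot|s_h)}f\le\kappa^2+\mathbb E^\pi\sum_h\big(f^2-(P_{a_h}f)^2\big)(s_h)\le\kappa^2+12\kappa\le13\kappa.$$

Since $P_0\le2P_a$, variances under $P_0$ are at most twice as large. Applying (10) to $v(y)-P_0v(x)$ gives

$$\Sigma(\pi)\le C\sum_{k\le H}k^{-2}\cdot2H\cdot\frac{26k}H\le CL.\qquad∎$$

### A.4 The Shaping Lemma

The next lemma is the structural core of the proof. It involves no data.

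**Lemma 4 (Shaping).** *Consider any finite family of transition kernels with $|P_a-P_0|\le\epsilon P_0$. There are a number $q\in[\epsilon,\min\{1,C\epsilon L\}]$, numbers $M_h(s,x)\in[0,H]$ that are nonincreasing in $h$, and sequences $c_{h,s,a,x}$ with the following properties.*

*(a) For any bounded sequences $\zeta(x)$, let $Y_h(s,a)=\sum_x(c_{h,s,a,x}*\zeta(x))_{H-h}$. Then*

$$\mathbb E^\pi\sum_h\zeta_{H-h}(s_h)-\mathbb E^\pi\sum_hY_h(s_h,a_h)$$

*does not depend on $\pi$.*

*(b) $\|c_{h,s,a,x}\|_-\le Cq\sqrt L\,M_h(s,x)$.*

*(c) For all $\pi,s,x$,*

$$\sum_hd_h^\pi(s)M_h(s,x)\le2d^\pi(x),\qquad\sum_{s',h}d_h^\pi(s')M_h(s',x)\le\frac2q\,d^\pi(x).$$

We first bound the effect of perturbing the first step of a renewal process. The bound must hold for every return-time law, including nearly periodic ones. This is why we use the Fourier norms.

**Claim 1.** *Let $\tau\in\{1,2,\dots,\infty\}$ and $g\in[-1,1]$ be jointly distributed, with $\mathbb Eg=0$. Let $p_t=\mathbb E[g\mathbb 1\{\tau=t\}]$. Let $u_t$ be the probability of a renewal at time $t$ when the gaps are i.i.d. copies of $\tau$, with $u_0=1$. Then $\|p*u\|_-\le C\sqrt L$.*

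*Proof for Claim 1.* Let $\Theta=1-e^{-\lambda\tau}$, with $\Theta=1$ if $\tau=\infty$, and let $\psi(\lambda)=\mathbb E\Theta$. Then $\tilde u=1/\psi$. Since $\mathbb Eg=0$, we also have $|\tilde p|\le\mathbb E|\Theta|$.

We split this expectation at $\tau=1/|\lambda|$. From $|1-\Theta|\le1$ we get $|\Theta|^2\le2\operatorname{Re}\Theta$. Hence

$$\Xi:=\mathbb E\big[|\Theta|;\,\tau>1/|\lambda|\big]\le\sqrt{2\operatorname{Re}\psi\cdot\Pr(\tau>1/|\lambda|)}.$$

On $\{\tau\le1/|\lambda|\}$, the power series gives $|\Theta/(\lambda\tau)-1|\le e-2$. Therefore

$$\mathbb E\big[|\Theta|;\,\tau\le1/|\lambda|\big]\le\frac{e-1}{3-e}\,\Big|\mathbb E\big[\Theta;\,\tau\le1/|\lambda|\big]\Big|\le7(|\psi|+\Xi).$$

Together these bounds imply

$$|\tilde p\,\tilde u|^2\le C\Big(1+\Pr(\tau>1/|\lambda|)\operatorname{Re}\frac1\psi\Big).\tag{11}$$

The function $\operatorname{Re}(1/\psi)$ is positive, harmonic and bounded on $\operatorname{Re}\lambda\ge1/H$. For $r>0$, the Poisson formula for this half-plane gives

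$$\frac1{5\pi r}\int_{|\omega|\le2r}\operatorname{Re}\frac1{\psi(1/H+i\omega)}\,d\omega\le\frac1{\psi(1/H+r)}.$$

Moreover, $\psi(1/H+r)\ge(1-e^{-1/2})\Pr(\tau>1/(2r))$. By (11), each band $r\le|\lambda|<2r$ thus contributes at most $C$ to $\|p*u\|_-^2$. At most $CL$ dyadic bands cover the range of integration. ∎

*Proof for Lemma 4.* Let $(X_t)_{t\ge0}$ be the chain with kernel $P_0$, started at $s$. For $B\subseteq\mathcal S$, define

$$G_t^B(s,x)=\Pr(X_t=x;\ X_0,\dots,X_t\notin B),$$
$$F_t^B(s,x)=\Pr(X_t=x;\ X_1,\dots,X_t\notin B\cup\{s\}).$$

Put $M_h^B=\sum_{t\le H-h}F_t^B$, and

$$U_h^B(s)=\sum_x(G^B(s,x)*\zeta(x))_{H-h},\qquad\Lambda_h^B(s)=\sum_x(F^B(s,x)*\zeta(x))_{H-h},$$

with $U_{H+1}^B=0$. Conditioning on the first step gives

$$\zeta_{H-h}(s)+P_0U_{h+1}^B(s)-U_h^B(s)=\mathbb 1\{s\in B\}\,\Lambda_h^B(s).\tag{12}$$

*Step 1: the effect of one action.* Let $g=(P_a(X_1|s)/P_0(X_1|s)-1)/\epsilon$. Then $|g|\le1$ and $\mathbb Eg=0$. We have

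$$(P_a-P_0)U_{h+1}^B(s)=\epsilon\sum_x(k^x*\zeta(x))_{H-h},\qquad k_t^x=\mathbb E\big[g\mathbb 1\{X_t=x;\ X_1,\dots,X_t\notin B\}\big].$$

Let $\tau$ be the first $t\ge1$ with $X_t=s$ and $X_1,\dots,X_t\notin B$. Split according to whether $\tau>t$, and use the Markov property at successive returns. This gives

$$k^x=k'+F^B(s,x)*p*u,\qquad|k'_t|\le F_t^B(s,x),$$

with $p,u$ as in Claim 1. Truncating $k'$ and $F^B$ after index $H-h$ does not change the convolution at that index. By (4) and Claim 1, we may therefore replace $k^x$ by a sequence satisfying

$$\|k^x\|_-\le C\sqrt L\,M_h^B(s,x).\tag{13}$$

Call $\zeta$ the *counting reward of $x$* if $\zeta_t(x')=\mathbb 1\{x'=x\}$ for all $t$. For this reward, (3), (4) and (13) give

$$|(P_a-P_0)U_{h+1}^B(s)|\le C_*\epsilon L\,M_h^B(s,x)\tag{14}$$

for an absolute constant $C_*\ge1$. Set $q=\min\{1,2C_*\epsilon L\}$.

*Step 2: averaging over $B$.* Put each state $s$ in $B$ independently with probability $q_s\ge q$. Denote averages over $B$ by $U,\Lambda,M$. The quantity $\Lambda_h^B(s)$ does not depend on whether $s\in B$. So (12) becomes

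$$\zeta_{H-h}(s)=U_h(s)-P_aU_{h+1}(s)+Y_h(s,a),$$

where

$$Y_h(s,a)=q_s\Lambda_h(s)+(P_a-P_0)U_{h+1}(s).$$

Telescoping along a trajectory gives

$$\mathbb E^\pi\sum_h\zeta_{H-h}(s_h)=\sum_s\rho(s)U_1(s)+\mathbb E^\pi\sum_hY_h(s_h,a_h).\tag{15}$$

Take $q_s=q$ for all $s$. Let $c_{h,s,a,x}$ be the average over $B$ of $qF^B(s,x)+\epsilon k^x$, with the truncations from Step 1. Then (15) proves (a). Inequalities (4) and (13), with $\epsilon\le q$, prove (b).

*Step 3: positivity.* Return to general $q_s\ge q$, and use the counting reward of $x$. Then $U\ge0$ and $\Lambda_h(s)=M_h(s,x)$. Furthermore,

$$|(P_a-P_0)U_{h+1}(s)|\le\tfrac q2M_h(s,x).$$

This follows from (14) if $q<1$, and from $U=0$ if $q=1$. Hence $Y_h(s,a)\ge\frac{q_s}2M_h(s,x)$, and (15) yields

$$d^\pi(x)\ge\frac12\sum_{s,h}q_s\,d_h^\pi(s)M_h(s,x).$$

Taking every $q_s=q$ gives the second inequality in (c). For the first, raise $q_s$ to $1$ at the given state $s$ only. This leaves $M_h(s,x)$ unchanged at that state, and the terms for the other states are nonnegative. ∎

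### A.5 Proof for Lemma 3

Apply Lemma 4 to the empirical noise $\zeta$, and let $\Phi_0$ be the constant in part (a).

The first inequality in Lemma 4(c), applied to $\mu$, and the monotonicity of $M_h$ give $D_H(x)\ge\frac12D_h(s)M_h(s,x)$. Since $M_h\le H$, Lemma 1(b) implies

$$M_h(s,x)/m(x)\le800\,\gamma_h(s)\qquad\text{whenever }m(x)>0.$$

Each $Y_h(s,a)$ is a sum of independent centered variables, one for each pair used. A pair $(z_i,y_i)$ at $x$ contributes

$$\frac1{m(x)}\big(c_{h,s,a,x}*(v(y_i)-P_0v(x))\big)_{H-h}.$$

By (3), Lemma 2 and Lemma 4(b), each contribution has magnitude at most $C\sqrt L\gamma_h(s)$. Their total variance is at most $Cq^2L\gamma_h(s)\sum_xM_h(s,x)\sigma^2(x)$. Bernstein's inequality gives, for all $h,s,a$,

$$|Y_h(s,a)|\le CqL\Big(\gamma_h(s)\sum_xM_h(s,x)\sigma^2(x)\Big)^{1/2}+CL^2\gamma_h(s).$$

Lemma 4(c) also gives

$$\sum_{s,h}d_h^\pi(s)M_h(s,x)\le2\min\{S,1/q\}\,d^\pi(x).$$

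Use Cauchy–Schwarz and $\epsilon\le q\le C\epsilon L$. Simultaneously for **all** policies $\pi$,

$$|\Phi(\pi)-\Phi_0|\le C\epsilon L^2\sqrt{\min\{S,1/\epsilon\}\,\Gamma(\pi)\Sigma(\pi)}+CL^2\Gamma(\pi).\tag{16}$$

Let $\epsilon'=1/(2\sqrt{HL})$. If $S\le\sqrt H$ or $\epsilon\ge\epsilon'$, then $\min\{S,1/\epsilon\}\le2\sqrt L\,\ell$. In that case the lemma follows from (16) and Lemmas 1 and 2.

**The remaining case.** Suppose $S>\sqrt H$ and $\epsilon<\epsilon'$, so that $\ell=\sqrt H$. For the analysis only, add actions with kernels

$$P_0\pm(\epsilon'/\epsilon)(P_a-P_0).$$

All kernels in the enlarged family are within $\epsilon'P_0$ of $P_0$. Keep $\mu$, $v$ and $\zeta$ unchanged. The derivation of (16) then applies to the enlarged family, with $\epsilon'$ in place of $\epsilon$.

Take any two deterministic Markov policies $\pi,\pi'$ of the enlarged family. Each increment of the log-likelihood ratio of their state trajectories has magnitude at most $4\epsilon'$. Its conditional mean under $\pi'$ is a KL divergence, which is at most $16\epsilon'^2$. By Azuma–Hoeffding, the log-likelihood ratio exceeds $7$ with $\pi'$-probability at most $e^{-L}$. So every nonnegative function $\varphi$ of the state trajectory satisfies

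$$\mathbb E^{\pi'}\varphi\le e^7\,\mathbb E^\pi\varphi+e^{-L}\max\varphi.\tag{17}$$

Note that $H^2e^{-L}\le1/n$. Comparing with any member of $\Pi$, we find that every such $\pi'$ has $\Gamma(\pi')\le CSL/n$ and $\Sigma(\pi')\le CL$. Let $\pi_0$ always play action $0$. Then (16) gives

$$|\Phi(\pi')-\Phi(\pi_0)|\le C\sqrt{\epsilon'SL^6/n}+CSL^3/n.\tag{18}$$

Let $U^0$ be the value function of $\pi_0$ for the rewards $\zeta_{H-h}$, and set

$$\mathrm{adv}_h(s)=\max_{a\in\mathcal A}|(P_a-P_0)U^0_{h+1}(s)|\le H.$$

Choose $\pi'$ to play an added action whose advantage over action $0$ is $(\epsilon'/\epsilon)\,\mathrm{adv}_h(s)$. For $\pi\in\Pi$, the performance difference identity and (17) give

$$|\Phi(\pi)-\Phi(\pi_0)|\le\mathbb E^\pi\sum_h\mathrm{adv}_h(s_h)\le e^7\,\frac\epsilon{\epsilon'}\big(\Phi(\pi')-\Phi(\pi_0)\big)+\frac1n.$$

Insert (18) and use $1/\epsilon'=2\ell\sqrt L$. This proves the lemma with $\Phi_0=\Phi(\pi_0)$. ∎

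## B Proofs for Theorems 2 and 3

Take $\mathcal A=\mathcal Z=\{-1,1\}$ and $W(z|s,a)=(1+\alpha az)/2$, where $\alpha=\epsilon/3$. This kernel is $\epsilon$-weak. For larger $A$ or $Z$, duplicate actions and add values of probability zero.

There are two absorbing states: a good one with reward $1$ and a bad one with reward $0$. All other states have reward $1/2$.

### B.1 Proof for Theorem 2

Let $r=\max\{1,\lfloor\ell/5\rfloor\}$. Then $r\ge\ell/10$, $r^2\le H/4$ and $r\epsilon\le1$. Form

$$I=\Big\lfloor\frac{S-2}{2r+1}\Big\rfloor\ge\frac S{10r}$$

disjoint copies of the path $\{-r,\dots,r\}$. Leftover states are unreachable. Each episode starts at the center of a uniformly chosen path.

At an interior point, the position moves by $z$. From the endpoint $\pm r$ of path $i$, the process enters the good state with probability $\frac12\pm\theta_i\nu$, and otherwise enters the bad state. Here $\theta\in\{-1,1\}^I$ is unknown and $\nu=\frac18\sqrt{I/K}$.

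Let $\tau$ be the number of steps needed to reach an endpoint, and let $\chi\in\{-1,1\}$ be the sign of that endpoint. The expected total reward on path $i$ is

$$H/2+\theta_i\nu\,\Psi_i(\pi),\qquad\Psi_i(\pi)=\mathbb E^\pi[\chi\,(H-1-\tau)_+\mid\text{path }i].$$

The function $\Psi_i$ does not depend on $\theta$. By symmetry, its maximum and minimum are $\pm\Psi^*$ for some $\Psi^*\ge0$.

**The gain of a path.** Consider the policy that always plays $+1$. Reflecting a walk that ends at $r$ divides its probability by $((1+\alpha)/(1-\alpha))^r$. So $\chi$ is independent of $\tau$, and

$$\mathbb E\chi=\tanh(r\operatorname{artanh}\alpha)\in[r\alpha/2,\ r\alpha].$$

Wald's identity gives $\mathbb E\tau=r\,\mathbb E\chi/\alpha\le r^2$. Therefore

$$\Psi^*\ge(H-1-r^2)\,r\alpha/2\ge Hr\epsilon/12.$$

**The signs cannot be learned.** Each episode visits path $i$ with probability $1/I$, and then contains at most one transition whose law depends on $\theta_i$. Flipping $\theta_i$ thus changes the law of the whole interaction by KL divergence at most

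$$\frac KI\cdot\frac{4\nu^2}{1/4-\nu^2}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\theta$, it follows that $\mathbb E[\theta_i\Psi_i(\pi_k)]\le\Psi^*/2$ for all $i$ and $k$. Hence

$$\mathbb ER_K=\frac\nu I\sum_{k,i}\mathbb E\big[\Psi^*-\theta_i\Psi_i(\pi_k)\big]\ge\frac{K\nu\Psi^*}2\ge\frac{\epsilon Hr\sqrt{IK}}{192}\ge c\,\epsilon H\sqrt{S\ell K}.\tag{19}$$

Some fixed $\theta$ attains at least this average. ∎

### B.2 Proof for Theorem 3

Use $I=S-2$ equally likely initial states, and again let $\nu=\frac18\sqrt{I/K}$. From state $i$, the process enters the good state with probability $\frac12+\theta_i\nu z/\alpha$, and otherwise enters the bad state. This is a valid probability because $K\ge S/\epsilon^2$.

A learner that does not observe $z$ sees only a Bernoulli outcome with mean $\frac12+\theta_i\nu a$. The argument leading to (19) applies with $\Psi_i(\pi)=(H-1)\,\mathbb E^\pi[a_1\mid s_1=i]$ and $\Psi^*=H-1$. It gives

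$$\mathbb ER_K\ge K\nu(H-1)/2\ge cH\sqrt{SK}.\qquad∎$$
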